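# Lower Bounds on Reweighting, Path Following, and Parallel Computation in Convexity-Preserving Mean Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the $\ell_1$ penalty in mean filtering by a mildly concave one can remove false change points while the objective stays strictly convex. In exchange, one taut-string computation becomes a sequence of reweighted ones. We prove three worst-case limits on reducing this cost, for the penalties of Malek-Mohammadi, Rojas, and Wahlberg with parameters that guarantee convexity at every signal length $n$.

First, suppose the penalty has negative curvature at the origin. Then any scheme that links weighted $\ell_1$ filters of length $n$ by differentiable rules needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ filters to reach relative error $\varepsilon$, for every $n\ge\log_2(1/\varepsilon)$. Plain reweighting matches this up to the $\log\log$ factor when the parameters stay away from the convexity limit. Second, along any nonconstant continuous curve of tuning parameters, some monotone signal produces $2^{\lfloor n/2\rfloor}$ change point sets. The count is $2^{n-2}$ if only the scaling parameter moves. Third, for rational regularization and negative rational curvature at the origin, deciding whether an index is a change point is P-hard. In contrast, the $\ell_1$ and $\ell_0$ filters have at most $n$ change point sets on their paths, ties apart, and can be computed in polylogarithmic parallel time.

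## I. Introduction

Mean filtering recovers a piecewise constant signal, and especially its change points (CPs), from noisy samples. It is used to segment genomic, financial, and biomedical records. The standard convex method penalizes the $\ell_1$ norm of the first differences, and it tends to insert false CPs between two jumps of the same sign [2].

Selesnick, Parekh, and Bayram [3] showed that the penalty can be made concave without losing convexity of the whole objective. Malek-Mohammadi, Rojas, and Wahlberg [1] studied a class of such penalties lying between the $\ell_1$ and $\ell_0$ norms, and gave conditions for exact CP recovery. Their algorithm solves $m$ weighted $\ell_1$ problems in succession. They prove convergence and leave $m$ unspecified.

The $\ell_1$ filter is much easier to compute than a general convex program. It is solved directly by the taut string [4], and in linear time even with weights [5]. Its CP sets are nested as the regularization grows [6], and the weighted path has $\Theta(n^2)$ pieces in the worst case [7]. One may therefore hope that a small amount of concavity can be handled by a few well-chosen reweightings, or by following the solution from the $\ell_1$ estimate. We show that both hopes fail in the worst case.

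### A. Contribution

The results below hold for the penalties of [1] under the convexity condition (2).

1. **Reweighting.** Suppose the penalty has negative curvature at the origin. A scheme whose data and weights are arbitrary differentiable functions of its past needs $\Omega(\Lambda/\log\Lambda)$ calls of length $n$ to reach relative error $\varepsilon$, where $\Lambda=\min\{n,\log(1/\varepsilon)\}$ (Theorem 2). We also find the exact worst-case rate of the algorithm of [1] for the exponential penalty (Proposition 1).
2. **Path following.** However weak the concavity, the solution path of a single signal can contain half of all possible CP sets (Theorem 1).
3. **Parallel computation.** For rational regularization and negative rational curvature at the origin, recognizing a CP is P-hard (Theorem 3).

We know of no earlier lower bound of these kinds for this estimator. Exponentially long paths, in the tradition of Klee and Minty [8], are known for support vector machines [9] and the lasso [10]. Those constructions choose the design matrix, whereas here only the signal can be chosen. Dynamic programming for nonconvex penalties has exponential worst-case complexity bounds [5], [11], but these concern particular algorithms and do not assume overall convexity. Classical oracle bounds [12] do not apply, because our schemes know the objective and can solve linear systems for free.

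Two further ideas are borrowed. Comparing the oscillations of a target with the number of affine pieces of a shallow computation is Telgarsky's method for neural networks [13]. Evaluating a circuit by conditional subtractions on one long number follows Karloff and Ruzzo [14]. Our work is to realize such computations inside a fixed convex filter, and to count taut strings sharply enough that the bound does not weaken as $n$ grows.

### B. Notations and Outline

The difference matrix is $D$, so $[Dx]_i=x_{i+1}-x_i$. The CP set of $x$ is the support of $Dx$. We write $\|\cdot\|$ for the Euclidean and spectral norms; in length $n$, $\|D\|=2\cos(\pi/2n)$. Scalar functions act componentwise, $\odot$ is the componentwise product, and $\mathbb 1[\cdot]$ is an indicator. Logarithms are to base 2. NC denotes computation in polylogarithmic time with polynomially many processors.

Section II describes the program, the mechanism behind the lower bounds, and the class of schemes. Section III states the theorems, and Section IV concludes. The proofs are in the appendix.

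## II. Description of the Problem

### A. The Program and Its Convexity Condition

Every penalty in [1] has the following property, which we assume throughout.

**Property 1.** The function $f$ is real analytic on a neighborhood of $[0,\infty)$. On $[0,\infty)$ it is concave and satisfies $f''\ge-\mu$ for some $\mu>0$. Moreover, $f(0)=0$, $f'(0)=1$, and $f(x)\to1$ as $x\to\infty$.

The main example is the exponential penalty $f(x)=1-e^{-x}$, with $\mu=1$. For $y\in\mathbb R^n$, $n\ge2$, and $\kappa,\sigma>0$, the estimator is

$$\hat x(y)=\arg\min_x\ \tfrac12\|y-x\|^2+\kappa\sigma\sum_{i=1}^{n-1}f\big(|x_{i+1}-x_i|/\sigma\big).\tag{1}$$

This is the program of [1] with their choice $\lambda_\sigma=\lambda\sigma$ and with $\kappa=n\lambda$. We always assume

$$\rho:=\kappa\mu/\sigma\le 1/4.\tag{2}$$

This is the range in which the convexity condition of [1] holds for every $n$. The experiments in [1] use $\rho=1/4$.

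The curvature at the origin is measured by $\rho_0=-\kappa f''(0)/\sigma\in[0,\rho]$. For the exponential penalty, $\rho_0=\rho$. When $\rho_0>0$ we put $\gamma=1/\rho_0\ge4$.

By analyticity, $f'$ decreases strictly from 1 to 0. Hence

$$h(z)=\kappa\big(1-f'(z/\sigma)\big)$$

is an increasing, $\rho$-Lipschitz bijection from $[0,\infty)$ onto $[0,\kappa)$. The penalty in (1) equals $\kappa\|Dx\|_1-\sum_i\int_0^{|[Dx]_i|}h$. The subtracted term has a gradient with Lipschitz constant

$$\theta=\rho\|D\|^2=4\rho\cos^2(\pi/2n)\le1-n^{-2}.$$

So (1) is $(1-\theta)$-strongly convex, and $\hat x$ is $n^2$-Lipschitz in $y$.

### B. The Core Idea

For a candidate $x$, put $z=Dx$ and define the *slacks*

$$d_i=\kappa+\sum_{j\le i}(y_j-x_j).$$

In the Karush–Kuhn–Tucker conditions of (1), the multiplier at index $i$ is $\kappa-d_i$. The conditions therefore read as follows.

**Lemma 1.** *We have $x=\hat x(y)$ if and only if $d_n=\kappa$ and, for $1\le i<n$,*

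$$d_i=h(z_i)\ \text{ if }z_i>0,\qquad d_i\in[0,2\kappa]\ \text{ if }z_i=0,\qquad d_i=2\kappa-h(-z_i)\ \text{ if }z_i<0.$$

Suppose that a change in the samples to the right of $i$ drives $d_i$ down to zero, so that an upward jump opens. Under the $\ell_1$ penalty, $h=0$ and the slack stays at zero. Under a concave penalty it rises again. The samples to the left of $i$ feel the change only through $d_i$, so their estimates retrace their earlier values. Each index can thus *fold* the response once, and successive folds double the number of oscillations.

All slacks $d_1,\dots,d_{n-1}$ vanish at the staircase

$$y^\circ=(-\kappa,0,\dots,0,\kappa)^T,\qquad \hat x(y^\circ)=0.$$

When $\rho_0>0$, the response to a small perturbation of $y^\circ$ in direction $p$ is governed by

$$\xi=p+D^Td,\qquad d\ge0,\qquad [D\xi]_i\in\{0,\gamma d_i\}\quad(1\le i<n).\tag{3}$$

Here $d\in\mathbb R^{n-1}$, and the first equation gives $d_i=\sum_{j\le i}(p_j-\xi_j)$.

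**Lemma 2.** *Assume $\rho_0>0$. There is a constant $C_0=C_0(f,\kappa,\sigma)$ such that, if (3) holds and $0<\delta\le\kappa/\|d\|_\infty$, then $\hat x=\hat x(y^\circ+\delta p)$ satisfies*

$$\|\hat x-\delta\xi\|\le C_0n^3\delta^2\|d\|_\infty^2 .$$

*Suppose also that $d_i>0$ and $4C_0n^4\delta\|d\|_\infty^2\le d_i$. Then $[D\hat x]_i=0$ if $[D\xi]_i=0$, and $[D\hat x]_i\ge\delta d_i$ otherwise.*

For example, take $\gamma=4$ and $p=(1,5,20,p_4)^T$. Each column below gives a solution of (3) with $\xi_1=0$ and $d>0$. For small $\delta$, raising the last sample takes the estimator through all eight CP sets.

| $p_4$ | −26 | −14 | 2 | 22 | 30 | 42 | 58 | 78 |
|---|---|---|---|---|---|---|---|---|
| CP set | ∅ | {1} | {1,2} | {2} | {2,3} | {1,2,3} | {1,3} | {3} |

### C. Reweighting Schemes

For data $v$ and weights $w\ge0$, the weighted $\ell_1$ filter is

$$T(v,w)=\arg\min_x\ \tfrac12\|v-x\|^2+\sum_iw_i|x_{i+1}-x_i| .$$

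The algorithm of [1] is

$$x^{(0)}=0,\qquad x^{(j+1)}=T\big(y,\ \kappa-h(|Dx^{(j)}|)\big).\tag{4}$$

We compare it with a much larger class.

**Definition 1.** A *scheme* with $m$ rounds and integer width $W\ge1$ keeps a history, initially $y$. Put $N=Wn$. In round $j$, it applies a map $\Phi_j$ to the history to obtain $(v,w)\in\mathbb R^N\times[0,\infty)^{N-1}$. It then appends $T(v,w)$ and $|DT(v,w)|$ to the history. A final map $\Phi_{m+1}$ produces $x^{\rm out}(y)\in\mathbb R^n$.

The maps may depend on $n,f,\kappa,\sigma$. They need only be differentiable at the histories that occur. The scheme has *accuracy* $\varepsilon$ if

$$\|x^{\rm out}(y)-\hat x(y)\|\le\varepsilon\,\|D\hat x(y)\|\qquad\text{for all }y.$$

**Remark 1.** A zero weight splits a call in two, so width $W$ allows $W$ simultaneous calls of length $n$. Width one already includes (4), forward–backward splitting with a fixed momentum schedule, and weights produced by smooth neural networks of any size. The error must be measured in relative terms, because a differentiable map with no calls at all can approximate $\hat x$ to any absolute error.

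**Proposition 1.** *After $m\ge1$ rounds, iteration (4) has accuracy $\theta^m/\|D\|\le(4\rho)^m$. If $\rho_0=\rho$, the value $\theta^m/\|D\|$ cannot be lowered.*

**Remark 2.** The upper bound is a standard contraction estimate. For the exponential penalty at $\rho=1/4$, its sharpness means that (4) needs $\Theta(n^2\log(1/\varepsilon))$ rounds in the worst case, for $\varepsilon\le1/4$.

## III. Theoretical Analysis

We begin with solution paths, for which no assumption on $f''(0)$ is needed.

**Theorem 1.** *Let $n\ge3$, and let $(\kappa_s,\sigma_s)$, $s\in[0,1]$, be a nonconstant continuous curve of positive parameters satisfying (2). There is a nondecreasing signal $y\in\mathbb R^n$ with the following property.*

*(a) If $\kappa_s$ is not constant, each of the $2^{\lfloor n/2\rfloor}$ subsets of $\{1,\dots,n-1\}$ invariant under $i\mapsto n-i$ is the CP set of $\hat x(y)$ for some $s$.*

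*(b) If $\kappa_s$ is constant, the same holds for each of the $2^{n-2}$ subsets containing $n-1$.*

**Remark 3.** Part (a) covers varying $\lambda$ under the rule $\sigma=4\lambda n$ used in [1] for the exponential penalty. Part (b) is within a factor of two of the number of all CP sets. It applies to any interval of admissible $\sigma$, however far out, although $\hat x$ tends to the $\ell_1$ estimate as $\sigma\to\infty$ [1]. The $\ell_1$ path has at most $n$ CP sets, since they are nested. Ties apart, the $\ell_0$ path has at most one for each number of jumps.

The other two theorems need more control over the folds. The next lemma obtains it by placing $K$ indices of fixed status between successive folds.

**Lemma 3.** *Assume $\rho_0>0$. Let $K\ge5$ with $K\equiv1\pmod4$, let $n\ge K+3$, and put $M=\lfloor(n-2)/(K+1)\rfloor$. There are $q\in[\gamma^{-K},2^{-K}]$ and $\alpha\in[1,2)$, depending only on $\gamma$ and $K$, and $\alpha'\in[1,2)$, for which the following holds.*

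*Put $\beta=\gamma-\alpha$ and $V(s)=\max\{s/\alpha,-s/\beta\}$. Let $V_j=V$ for $j<M$, and define $V_M$ in the same way from $\alpha'$. Given thresholds $t\in\mathbb R^M$, let $u$ solve*

$$u_j=V_j(s_j),\qquad s_j=q(u_{j-1}+u_{j+1})-t_j,\qquad u_0=u_{M+1}=0.\tag{5}$$

*For each $H>0$ there is an affine map $t\mapsto p$ such that, whenever $\|t\|_\infty\le H$, system (3) has a solution with $\|d\|_\infty\le5H$ in which:*

- *at $i=j(K+1)$, $1\le j\le M$, we have $d_i=u_j$, and $[D\xi]_i>0$ if and only if $s_j<0$;*
- *at every other even $i$, we have $[D\xi]_i=\gamma d_i$.*

Each $V_j$ is nonnegative and 1-Lipschitz, with $V_j(0)=0$. So (5) is a contraction in the maximum norm with constant $2q\le1/16$. Its solution is unique and satisfies $0\le u_j\le2\|t\|_\infty$. A vector that satisfies each equation up to an error $\eta$ is within $2\eta$ of the solution. The same facts hold for bounded sequences indexed by $\mathbb Z$.

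**Theorem 2.** *Assume $\rho_0>0$. There are constants $c,\Lambda_0>0$, depending only on $\rho_0$, with the following property. If $\Lambda=\min\{n,\log(1/\varepsilon)\}\ge\Lambda_0$, every scheme of width $W$ and accuracy $\varepsilon$ has*

$$m\ge\frac{c\,\Lambda}{\log(W\Lambda)}.$$

**Remark 4.** Fix $0<\rho_0\le\rho<1/4$. For small $\varepsilon$ and every $n\ge\log(1/\varepsilon)$, the least number $m^*$ of rounds at width one satisfies

$$c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ m^*\ \le\ \left\lceil\frac{\log(1/\varepsilon)}{\log(1/(4\rho))}\right\rceil .$$

No scheme therefore improves on (4) by more than a factor $O(\log\log(1/\varepsilon))$ in this range. The lower bound also holds at $\rho=1/4$, but there it does not match Remark 2.

Definition 1 excludes rules that branch, such as active-set methods. The last theorem covers those too, provided $\mathrm P\ne\mathrm{NC}$.

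**Theorem 3.** *Fix $f,\kappa,\sigma$ such that $\kappa$ and $\rho_0$ are positive rationals. Given $y\in\mathbb Q^n$ in binary, deciding whether $n-2$ is a CP of $\hat x(y)$ is P-hard under NC reductions. This remains true under the promise that the jump there is either zero or at least $2^{-Cn}$, for a constant $C=C(f,\kappa,\sigma)$. For the exponential penalty, this promise problem is P-complete.*

**Remark 5.** The $\ell_0$ filter is a shortest path problem whose arcs are segments. The weighted $\ell_1$ filter is a shortest path problem whose arcs are the chords of the taut-string tube (see Appendix E). Both graphs are acyclic with $O(n)$ nodes, so both filters are in NC by repeated min-plus squaring. The hardness appears between these two ends of the family.

## IV. Conclusion

Overall convexity does not preserve the computational simplicity of $\ell_1$ mean filtering. For the exponential penalty with any rational parameters satisfying (2), solution paths can be exponentially long and recognizing a CP is P-hard. Away from the convexity limit, and for $n\ge\log(1/\varepsilon)$, the iteration of [1] is optimal among differentiable schemes up to a $\log\log$ factor.

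These are worst-case statements. The hard signals are fine, multiscale perturbations of staircases, and we make no claim about typical behavior under Gaussian noise. The $\log\log$ gap and the optimal number of rounds at $\rho=1/4$ remain open.

## Appendix

### A. Proof of Lemma 2

Put $d_i'=h(\delta\gamma d_i)$ where $[D\xi]_i>0$, and $d_i'=\delta d_i$ elsewhere. By Lemma 1, $\delta\xi=\hat x(y')$ for $y'=y^\circ+\delta\xi-D^Td'$.

Since $h'(0)=1/\gamma$ and $h$ is smooth and bounded, $|h(z)-z/\gamma|\le C_1z^2$ for some $C_1>0$ and all $z\ge0$. Hence

$$\|y'-(y^\circ+\delta p)\|=\|D^T(\delta d-d')\|\le2\sqrt n\,C_1\gamma^2\delta^2\|d\|_\infty^2 .$$

The first claim follows because $\hat x$ is $n^2$-Lipschitz.

Under the additional assumption, $\|\hat x-\delta\xi\|\le\delta d_i/(4n)$. If $[D\xi]_i=\gamma d_i$, this gives $[D\hat x]_i\ge\delta d_i$.

If $[D\xi]_i=0$, it gives $h(|[D\hat x]_i|)\le\delta d_i/8$, while the $i$th slack of $\hat x$ lies in $[\frac34\delta d_i,\frac54\delta d_i]$. As $\delta d_i\le\kappa$, both jump cases of Lemma 1 are impossible. ∎

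### B. Proof of Proposition 1

Let $x=T(v,w)$ and $x'=T(v,w')$. Adding the two strong convexity inequalities gives

$$\|x-x'\|^2\le\langle w-w',|Dx'|-|Dx|\rangle,$$

and therefore

$$\|T(v,w)-T(v,w')\|\le\|D\|\,\|w-w'\| .\tag{6}$$

The optimality conditions show that $\hat x$ is a fixed point of (4). Thus

$$\|x^{(j+1)}-\hat x\|\le\rho\|D\|\,\|D(x^{(j)}-\hat x)\|,$$

and iterating from $x^{(0)}=0$ gives the upper bound.

Now let $\rho_0=\rho$, and let $a$ be a top eigenvector of $D^TD$. The entries of $Da$ are proportional to $(-1)^i\sin(\pi i/n)$, so none vanishes. Put $s=\operatorname{sgn}(Da)$ and

$$y=\delta a+D^T\big(s\odot(\kappa-h(\delta|Da|))\big).$$

Then $\hat x(y)=\delta a$.

We claim that $x^{(j)}=\delta(1-\theta^j)a+O(\delta^2)$ as $\delta\downarrow0$. This holds for $j=0$. If it holds for $j$, then

$$y-D^T\big(s\odot(\kappa-h(|Dx^{(j)}|))\big)=\delta a-\delta\rho\theta^jD^TDa+O(\delta^2)=\delta(1-\theta^{j+1})a+O(\delta^2).$$

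For small $\delta$, the differences of this vector have signs $s$, so it equals $x^{(j+1)}$. Consequently $\|x^{(m)}-\hat x\|/\|D\hat x\|\to\theta^m/\|D\|$. ∎

### C. Proof of Theorem 1

Let $\psi_s(d)=\sigma_s(f')^{-1}(1-d/\kappa_s)$ be the inverse of $h$ at parameter $s$. It is jointly continuous, and $\psi_s(0)=0$.

Fix a small $\delta>0$. For a desired CP set $S$ and a parameter $s$, start at an index $c$ with $d_c=\delta$ and run

$$x_{i+1}=x_i+\mathbb 1[i\in S]\,\psi_s(d_i),\qquad d_{i+1}=d_i+y_{i+1}-x_{i+1}\qquad(c\le i<n).\tag{7}$$

The value $x_c$ and the last one or two samples are specified below. The other samples to the right of $c$ are chosen successively by

$$y_{i+1}=\delta+\max_{S,s}x_{i+1}.\tag{8}$$

They do not depend on $S$ or $s$, they are nondecreasing, and they keep $d_i\ge\delta$.

As long as (8) is used, induction shows that all generated quantities are defined for small $\delta$ and are continuous in $s$. They also tend to zero as $\delta\downarrow0$, uniformly in $S$ and $s$. By construction, the conditions of Lemma 1 hold at these indices, with jumps exactly on $S$. It remains to arrange $d_n=\kappa_s$.

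*Part (a).* Take $c=\lceil n/2\rceil$ and a symmetric $S$. For odd $n$, put $x_c=y_c=0$. For even $n$, put $x_c=-\frac12\mathbb 1[c\in S]\psi_s(\delta)$, so that $x_{c+1}=-x_c$. Use (8) up to $y_{n-1}$, and fix $y_n$ strictly between $\min_s\kappa_s$ and $\max_s\kappa_s$.

Then $d_n=y_n+o(1)$ uniformly. For small $\delta$ and each $S$, the intermediate value theorem gives an $s$ with $d_n=\kappa_s$.

Extend both vectors by $x_{n+1-i}=-x_i$ and $y_{n+1-i}=-y_i$. Both sum to zero, so their $n$th slack is $\kappa_s$. Going backward, their slacks agree with (7) for $i\ge c$. The symmetries $d_{n-i}=d_i$ and $z_{n-i}=z_i$ give the remaining conditions of Lemma 1.

*Part (b).* Take $c=1$, $x_1=0$, and $y_1=\delta-\kappa$, so that the first slack is $\delta$. Use (8) up to $y_{n-2}$. Let $a>0$ satisfy $f'(a)=1/2$, and choose $\bar\sigma$ strictly between $\min_s\sigma_s$ and $\max_s\sigma_s$. Put

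$$y_{n-1}=\kappa/2,\qquad y_n=\kappa/2+a\bar\sigma .$$

If $n-1\in S$, then $d_{n-1}=\kappa/2+o(1)$ and $x_n=a\sigma_s+o(1)$. Hence

$$d_n-\kappa=a(\bar\sigma-\sigma_s)+o(1).$$

For small $\delta$ this vanishes at some $s$, and Lemma 1 applies.

In both parts, $y$ is nondecreasing for small $\delta$. ∎

### D. Proof of Lemma 3

Call the indices $j(K+1)$, $1\le j\le M$, *hinges*. They are even. The other indices in $\{1,\dots,n-1\}$ form $M$ runs of length $K$ and a final nonempty run. On these runs, put $c_i=2$ for odd $i$ and $c_i=2-\gamma$ for even $i$.

For a run, consider the tridiagonal matrix $L$ with diagonal entries $c_i$ and off-diagonal entries $-1$. Eliminating from the right gives pivots $\pi_i=c_i-1/\pi_{i+1}$, starting from the last diagonal entry. The $c_i$ alternate in sign. So $\pi_i$ has the sign of $c_i$, and $2\le|\pi_i|\le\gamma$.

The first diagonal entry of $L^{-1}$ is the reciprocal of the leftmost pivot, and so lies in $(0,1/2]$. Call it $g$ for the first $M$ runs and $g'$ for the final run.

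A run of length $K$ is symmetric under reversal and has an even number $(K-1)/2$ of negative pivots. Thus $[L^{-1}]_{KK}=g$, and

$$q:=[L^{-1}]_{1K}=1/\det L\in[\gamma^{-K},2^{-K}].$$

Put $\alpha=2-2g$ and $\alpha'=2-g-g'$.

Let $\bar u$ equal $u_j$ at the $j$th hinge and zero at $0$ and $n$. Extend it to the runs by solving $c_i\bar u_i=\bar u_{i-1}+\bar u_{i+1}$. There $2|\bar u_i|\le|\bar u_{i-1}|+|\bar u_{i+1}|$, so $\|\bar u\|_\infty\le\|u\|_\infty\le2H$.

Let $\chi$ be the indicator of the runs, with $\chi_0=\chi_n=0$, and put $d=3H\chi+\bar u$. Then $0\le d_i\le5H$. Define $p$ by $p_1=0$ and

$$[Dp]_i=\begin{cases}3H(\chi_{i-1}+\chi_{i+1}-c_i)&\text{on the runs},\\ 6H+t_j&\text{at the }j\text{th hinge}.\end{cases}\tag{9}$$

This is affine in $t$. For $\xi=p+D^Td$, with the convention $d_0=d_n=0$, we have

$$[D\xi]_i=[Dp]_i+2d_i-d_{i-1}-d_{i+1}.$$

On the runs this equals $(2-c_i)d_i$, which is $0$ for odd $i$ and $\gamma d_i$ for even $i$.

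At the $j$th hinge, $j<M$, we have $\bar u_{i-1}+\bar u_{i+1}=2gu_j+q(u_{j-1}+u_{j+1})$. Hence $[D\xi]_i=\alpha u_j-s_j$. This is $0$ if $s_j\ge0$, and it is $(\alpha+\beta)u_j=\gamma u_j>0$ if $s_j<0$. The last hinge is the same with $\alpha'$. ∎

### E. Two Auxiliary Lemmas

The first lemma counts taut strings. Its dependence on $N/k$, rather than $N$, is what makes Theorem 2 uniform in the signal length.

**Lemma 4.** *Partition the pairs $(v,w)\in\mathbb R^N\times[0,\infty)^{N-1}$ into classes according to the pattern $\operatorname{sgn}(DT(v,w))$. Each class is convex, and $T$ and $|DT|$ agree with linear maps on it. For $1\le k\le N$, an affine subspace of dimension at most $k$ meets at most $(5N/k)^{5k}$ classes.*

*Proof.* Let $Y_i$ and $X_i$ be the partial sums of $v$ and $x=T(v,w)$, and put $w_0=w_N=0$. The optimality conditions are

$$|X_i-Y_i|\le w_i,\qquad X_i=Y_i+w_i\operatorname{sgn}([Dx]_i)\ \text{ at each CP}.$$

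They are also the optimality conditions for minimizing $\sum_i(X_i-X_{i-1})^2$ in the tube $|X_i-Y_i|\le w_i$. In particular, they determine the polygon $(i,X_i)$ uniquely between any two of its points.

A pattern prescribes the corners of the polygon among the points $(i,Y_i\pm w_i)$. It therefore prescribes $X$ as a linear function of $(v,w)$. The pattern is correct exactly when this polygon turns strictly in the prescribed direction at each corner and stays in the tube. Each such condition concerns the orientation of three points $(i,Y_i\pm w_i)$ with distinct abscissas, which is the sign of a linear form in $(v,w)$. This proves convexity and linearity.

For the count, split $\{1,\dots,N-1\}$ into at most $k$ intervals, each with at most $b=\lceil N/k\rceil\le2N/k$ indices. We record two things.

- *The orientations of all triples within a single interval.* There are at most $F=2kb^3$ such forms. By the standard bound for hyperplane arrangements [15], $F$ affine functions on $\mathbb R^k$ have at most $\sum_{i\le k}2^i\binom Fi\le(2eF/k)^k\le(11b^3)^k$ sign vectors, zeros included.
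- *The first and last corner in each interval, with their signs, or the absence of corners.* There are at most $(4b^2+1)^k\le(5b^2)^k$ possibilities.

Between the first and last corner of an interval, every condition involves only recorded triples. By uniqueness, the record determines the pattern there, and hence everywhere. The number of patterns is at most $(55b^5)^k\le(5N/k)^{5k}$. ∎

**Lemma 5.** *Consider a scheme with $m$ rounds and width $W$. Let $p(\tau)$ be affine in $\tau\in[-H,H]^k$, where $1\le k\le n$. For each $\tau$, as $\delta\downarrow0$,*

$$x^{\rm out}(y^\circ+\delta p(\tau))=x^{\rm out}(y^\circ)+\delta\zeta(\tau)+o(\delta).$$

*The cube can be partitioned into at most $(5N/k)^{5km}$ convex sets on each of which $\zeta$ is affine.*

*Proof.* We prove the same statement for the history, by induction on the number of rounds. It is clear before the first round.

Fix one of the current convex sets. By differentiability, the input of the next call is $\pi_0+\delta\pi(\tau)+o(\delta)$, with $\pi$ affine on this set. For small $\delta$, the point $\pi_0+\delta\pi(\tau)$ also has nonnegative weights.

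The map $T$ is nonexpansive in $v$ and, by (6), Lipschitz in $w$. So dropping the remainder changes $T$ and $|DT|$ by $o(\delta)$.

The classes of Lemma 4 are convex and finite in number. Hence $\pi_0+\delta\pi(\tau)$ stays in one class for all small $\delta$. Subdivide the current set according to this class. The parts are convex. On each part, $T$ and $|DT|$ are given by one linear map, which by continuity is also valid at $\pi_0$. Their first-order terms are therefore affine in $\tau$.

To count the parts, pick one $\tau$ from each and a common small $\delta$. The resulting points lie in different classes and in one affine subspace of dimension at most $k$. Lemma 4 bounds their number by $(5N/k)^{5k}$. Finally, the differentiable output map creates no new parts. ∎

### F. Proof of Theorem 2

Use Lemma 3 with $K=5$. All implied constants depend only on $\gamma$. Let $\ell\ge6$ be an integer, to be chosen at the end, and put

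$$R=(\gamma+2)/q,\qquad H=2R^{\ell+1}.$$

*Step 1: one oscillating block.* Consider (5) on $\mathbb Z$, with every $V_j=V$ and no boundary conditions. Take $t_j=\gamma R^j$ for $1\le j\le\ell$, $t_{\ell+1}=\tau\in[-H,H]$, and $t_j=0$ otherwise. Let $G(\tau)$ be the entry $u_1$ of the bounded solution.

We claim that $[-H,H]$ contains $2^\ell$ disjoint closed intervals, each of length at least $1/2$, that $G$ maps affinely onto $[1,2]$.

Let $\omega\in(0,1)$ solve $q(1+\omega^2)=\alpha\omega$. Then $\omega\le2q$. For $a\in[1,2]$ and $b\in\{\alpha,-\beta\}^\ell$, define

$$\begin{aligned}u_j&=a\,\omega^{1-j}&&(j\le1),\\ q\,u_{j+1}&=t_j+b_ju_j-q\,u_{j-1}&&(1\le j\le\ell),\\ u_j&=u_{\ell+1}\,\omega^{j-\ell-1}&&(j>\ell+1).\end{aligned}$$

We have $0<u_j\le R^j$ for $0\le j\le\ell+1$. This holds for $j=0,1$, and the induction step is

$$0<(\gamma-\beta)R^j-qR^{j-1}\le q\,u_{j+1}\le(\gamma+2)R^j .$$

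Choose $\tau=q(u_\ell+u_{\ell+2})-\alpha u_{\ell+1}$, which lies in $[-H,H]$. Then $s_j=b_ju_j$ for $1\le j\le\ell$, and $s_j=\alpha u_j$ for all other $j$. So $u$ is the solution, and $G(\tau)=a$.

For fixed $b$, the value $\tau$ is affine in $a$. It sweeps an interval of length at least $1/2$, because $G$ is 2-Lipschitz. The signs of $s_1,\dots,s_\ell$ identify $b$, so by uniqueness these intervals are disjoint. This proves the claim.

*Step 2: many nearly independent blocks.* For any $\tau\in[-H,H]$, the solution is at most $2H$. Outside $\{1,\dots,\ell+1\}$ it satisfies $u_j\le\frac1{16}\max\{u_{j-1},u_{j+1}\}$. It is therefore at most 1 at distance $P=\lceil\frac14\log(2H)\rceil$ or more from this set.

The window $1-P\le j\le\ell+1+P$ has length $L=O(\ell)$. Suppose $L\le M-1$, and put $k=\lfloor(M-1)/L\rfloor$. Then $n/k=O(\ell)$.

In the finite system (5), place $k$ copies of the window's thresholds side by side, with parameters $\tau_1,\dots,\tau_k$. Set the remaining thresholds to zero. From now on $\tau=(\tau_1,\dots,\tau_k)$.

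Concatenate the $k$ windowed solutions and append zeros. The result satisfies every equation up to an error $q$, including the last one, which lies outside the windows. Let $U_r(\tau)$ be the true solution at position 1 of the $r$th window. By contraction,

$$|U_r(\tau)-G(\tau_r)|\le2q\le1/16.\tag{10}$$

*Step 3: an accurate scheme approximates all blocks.* Let $p(\tau)$ and $\xi(\tau)$ come from Lemma 3, and $\zeta(\tau)$ from Lemma 5. Accuracy forces $x^{\rm out}(y^\circ)=0$. Apply it at $y^\circ+\delta p(\tau)$ and let $\delta\downarrow0$. By Lemma 2,

$$\|\zeta(\tau)-\xi(\tau)\|\le\varepsilon\|D\xi(\tau)\|\le5\gamma H\sqrt n\,\varepsilon .$$

Let $i$ be the hinge that carries $U_r$. Since $[D\xi]_{i+2}=\gamma d_{i+2}$,

$$U_r=d_i=(\xi_{i+3}-\xi_{i+2})/\gamma+\xi_{i+1}+\xi_{i+2}-p_{i+1}-p_{i+2}.$$

Define $\tilde U_r$ by the same formula with $\zeta$ in place of $\xi$. Different values of $r$ use disjoint coordinates, so

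$$\|\tilde U(\tau)-U(\tau)\|\le10\gamma H\sqrt n\,\varepsilon.\tag{11}$$

Moreover, $\tilde U$ is affine on each convex set of Lemma 5.

*Step 4: few convex sets force a large error.* Order the intervals of Step 1 and take the left endpoints of the first, third, fifth, and so on. This gives an alphabet of $Q=2^{\ell-1}$ numbers, any two of which enclose two whole intervals.

At most $2^kQ^{k/2}$ words of length $k$ differ from a given word in fewer than $k/2$ places. Greedy selection therefore gives at least $2^{k(\ell-3)/2}$ words that pairwise differ in at least $k/2$ places. Suppose that

$$(5N/k)^{5km}<2^{k(\ell-3)/2}.\tag{12}$$

Then two of these words lie in the same convex set, and $\tilde U$ is affine on the segment joining them.

Fix a coordinate $r$ in which the two words differ. Along the segment, $\tilde U_r$ is an affine function of $\tau_r$, and $\tau_r$ traverses two whole intervals. An affine function cannot cross $3/2$ strictly inside both. So $|\tilde U_r-G(\tau_r)|\ge1/2$ at an endpoint of one of them.

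On that interval the difference is affine, so its absolute value is at least $1/8$ on at least half of the interval. By (10), $|\tilde U_r-U_r|\ge1/16$ on a set of values $\tau_r$ of length at least $1/4$.

The range of $\tau_r$ has length at most $2H$. The average of $\|\tilde U-U\|^2$ over the segment is thus at least $\frac k2\cdot\frac1{8H}\cdot\frac1{256}$. With (11), this gives

$$\varepsilon\ge\frac{\sqrt{k/n}}{640\,\gamma H^{3/2}}\ge2^{-C_2\ell}\tag{13}$$

for a constant $C_2=C_2(\gamma)$.

*Step 5: choice of $\ell$.* Take $\ell=\lfloor c_1\Lambda\rfloor$. For $c_1$ small and $\Lambda_0$ large, we have $\ell\ge6$, $L\le M-1$, and $\varepsilon\le2^{-\Lambda}<2^{-C_2\ell}$. Then (13) fails, so (12) fails. Hence

$$m\ge\frac{\ell-3}{10\log(5Wn/k)}.$$

Since $n/k=O(\ell)$, the theorem follows. ∎

### G. Proof of Theorem 3

We reduce from the NOR circuit value problem, which is P-complete [16]. The gates $1,\dots,G$ are in topological order, and each has at most two predecessors. A gate has value 1 exactly when none of its predecessors has value 1. The question is whether gate $G$ has value 1.

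*Step 1: conditional subtraction by folds.* Let $V$ be as in Lemma 3; $K$ is chosen in Step 3. Let $J\in\{1,2\}$ and $1\le c\le1+\frac1{2\gamma}$. For $r\in\{0,\dots,J\}+[0,\frac1{2\gamma}]$, put

$$F_{J,c}(r)=r-c\,\mathbb 1[r\ge J].$$

We claim that

$$\alpha\beta\,V\big(V(r-J)-c/\gamma\big)=J-\beta c/\gamma-F_{J,c}(r).\tag{14}$$

If $r<J$, then $J-r\ge1-\frac1{2\gamma}\ge\beta c/\gamma$, because $\beta\le\gamma-1$. The outer argument $(J-r)/\beta-c/\gamma$ is nonnegative, and the left side equals $J-r-\beta c/\gamma$.

If $r\ge J$, the outer argument $(r-J)/\alpha-c/\gamma$ is negative, and the left side equals $\alpha c/\gamma-r+J$. Since $\alpha+\beta=\gamma$, both cases agree with (14).

The value $\phi$ of (14) lies in $[0,2]$, so a third fold gives $\beta V(\phi-2)=2-\phi$. Three folds and an added constant thus compute $F_{J,c}$.

*Step 2: evaluating the circuit.* Fix an integer $B\ge4\gamma+1$. Let $n_g(g')$ count the predecessors of $g'$ that come before $g$ and have value 1. Put

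$$r_g=\sum_{g'\ge g}n_g(g')B^{g-g'},\qquad \Sigma_g=\sum_{g'\text{ a successor of }g}B^{g-g'}.$$

Then $r_1=0$. Both $\Sigma_g$ and the fractional part of $r_g$ are at most $\frac1{2\gamma}$. The integer part of $r_g$ is 0, 1, or 2, and it is 0 exactly when gate $g$ has value 1. Checking these three cases gives

$$r_{g+1}=B\Big(F_{1,\,1+\Sigma_g}\big(F_{2,1}(r_g)\big)+\Sigma_g\Big).$$

Each update takes six folds. Put $M=6(G-1)+1$, and absorb every added constant into the next threshold. We obtain a recursion

$$\phi_0=0,\qquad \phi_j=a_jV_j(\phi_{j-1}-b_j)\quad(1\le j\le M),$$

with $a_M=1$ and last argument $\phi_{M-1}-b_M=r_G-\frac12$. This argument has absolute value at least $3/8$, and it is negative exactly when gate $G$ has value 1.

The coefficients are explicit in $\alpha,\gamma,B$ and the $\Sigma_g$, so they can be written down without evaluating the circuit. We have $a_j\ge1$. Also $a_j,|b_j|,\phi_j\le\Gamma$ for an integer $\Gamma\ge2$ that depends only on $\gamma$, since $\alpha\in[1,2)$ for every $K$.

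*Step 3: controlling the feedback.* Choose an admissible $K=O(M)$ with $4^K\ge64\Gamma^{M+1}$, and put $n=M(K+1)+2$. The last hinge is then $n-2$. Define

$$\nu_0=1,\qquad \nu_j=q\nu_{j-1}/a_j,\qquad t_j=q\nu_{j-1}b_j .$$

Let $u$ solve (5), and put $\tilde\phi_j=u_j/\nu_j$ and $\tilde\phi_{M+1}=0$. By positive homogeneity of $V_j$,

$$\tilde\phi_j=a_jV_j\big(\tilde\phi_{j-1}-b_j+\eta_j\tilde\phi_{j+1}\big),$$

where $\eta_j=\nu_{j+1}/\nu_{j-1}\le q^2$ for $j<M$, and $\eta_M=0$.

Put $E_j=|\tilde\phi_j-\phi_j|$ and $E=\max_{j\le M}E_j$. Then $E_j\le\Gamma\big(E_{j-1}+q^2(\Gamma+E)\big)$. Iterating,

$$E\le2\Gamma^Mq^2(\Gamma+E)\le\frac{\Gamma+E}{32\Gamma},$$

so $E<1/16$. Hence $s_M=q\nu_{M-1}(\tilde\phi_{M-1}-b_M)$ is negative exactly when gate $G$ has value 1. Moreover,

$$u_M\ge\frac{q\nu_{M-1}}{4\gamma}\ge\frac{(\gamma^K\Gamma)^{-M}}{4\gamma}=2^{-O(n)}.$$

*Step 4: the signal.* Take $p$ from (9) with $H=\Gamma$. Put $y=y^\circ+\delta p$ with $\delta=2^{-C_3n}$. For a large enough integer constant $C_3$, Lemma 2 applies at $i=n-2$, where $d_i=u_M$. So $[D\hat x(y)]_{n-2}$ is at least $\delta u_M\ge2^{-Cn}$ if gate $G$ has value 1, and it is zero otherwise.

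The numbers $q$ and $\alpha$ are obtained from determinants of explicit rational tridiagonal matrices. The rest of $y$ is obtained by iterated sums and products of rationals of polynomial length. These operations are in NC, which proves hardness.

For the exponential penalty, $\sigma=\kappa/\rho_0$ is rational. Run (4) with rounded nonnegative weights, and solve each weighted problem exactly. By (6), rounding errors of norm at most $\eta$ contribute at most $2n^2\eta$ to the final error. Comparison with $x=0$ in (1) gives $\|D\hat x\|\le4\|y\|$. By Proposition 1, polynomially many rounds and bits therefore give error below $2^{-Cn}/8$, which decides the promise problem. ∎
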